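# THE PRICE OF A DISCONTINUOUS KERNEL IN CONDITIONAL DISTRIBUTION ESTIMATION FOR ASSOCIATED FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

JEL Classification: C13, C14

**Abstract:** The usual kernel for functional data jumps at the edge of the ball, whereas quasi-association controls only Lipschitz functions. This paper asks what the jump costs the kernel estimator of a Hölder conditional distribution function at a fixed point. The data are stationary and quasi-associated, with exponentially decaying covariances and a joint small ball condition. The bandwidths and the small ball function satisfy mild growth conditions. The cost is governed by an explicit integral $B_n$ of the masses of exponentially thin shells on the two sides of the edge. For a given small ball function, the estimator is consistent for all such data if and only if $B_n\to0$. Up to constants, the worst-case addition to the root mean square error lies between $B_n/\log(2/B_n)$ and $B_n^{1-\varepsilon}$. It is of order $B_n$ when the two sides carry comparable masses. In particular, the estimator can be inconsistent for positively associated data satisfying all the hypotheses of Hamri, Dib, and Rabhi (2022).

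**Keywords:** conditional distribution, quasi-associated data, small ball probability, discontinuous kernel, lower bound.

## 1. Introduction

Ferraty, Laksaci, and Vieu (2006) studied the kernel estimator of a conditional distribution function for independent data with a functional covariate. Its stochastic error is of almost complete order $\sqrt{\log n/(n\phi_x(h_K))}$, where $\phi_x$ is the small ball function. In this literature the kernel is usually bounded away from zero on $[0,1]$ and vanishes elsewhere. There is a reason for the jump: in infinite dimension the mass of a small ball typically lies near its edge, where a continuous kernel gives little weight (see Ferraty, Mas, and Vieu, 2007).

Quasi-association (Bulinski and Suquet, 2001) was extended to Hilbert spaces by Douge (2010). Kernel estimators for such data were studied by Douge (2018), Daoudi and Mechab (2019), and Bouzebda, Laksaci, and Mohammedi (2022), among others. Hamri, Dib, and Rabhi (2022) state that the independent-data rate persists under exponential covariance decay. Their proof uses the inequality of Kallabis and Neumann (2006) and treats the kernel weight as a Lipschitz function of the observation. Because of the jump, it is not one.

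It is well known that good dependence properties of smooth functions need not pass to indicators (Andrews, 1984). The usual remedy is to assume regularity of the marginal law. Bagai and Prakasa Rao (1991) assume a bounded density for associated variables. Closest to the present work, Dehling, Durieu, and Volný (2009) prove an empirical central limit theorem under a modulus of continuity $|\log\delta|^{-\theta}$, with $\theta>2$ in their geometrically ergodic examples. These are sufficient conditions for the jump to be harmless.

The aim of this paper is to find what the jump costs when no continuity of $\phi_x$ is assumed. Under the assumptions of Section 3, we obtain an additional term in the rate, lower bounds for this term for each prescribed $\phi_x$, and a necessary and sufficient condition for consistency. To our knowledge these results are new even for a real covariate. The upper bound uses a chain of Lipschitz approximations, as in Dehling et al. (2009), and the characteristic function argument of Newman (1980). The new ingredients are a recursion for the number of visits to nested shells (Lemma 5.3) and the associated sequences that give the lower bounds.

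## 2. The model

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be a strictly stationary, square integrable sequence in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable real Hilbert space with orthonormal basis $(e_k)$. Fix $x\in\mathcal H$ and $y\in\mathbb R$. For $z=(x',y')$ put $R(z)=\|x'-x\|$, and write

$$R_i=R(Z_i),\qquad \phi_x(r)=\mathbb P(R_1\le r),\qquad \phi=\phi_x(h_K).$$

Here $h_K=h_{K,n}$ and $h_H=h_{H,n}$ are deterministic bandwidths. The estimator of $F^x(y)=\mathbb P(Y_1\le y\mid X_1=x)$ is $\hat F^x(y)=\hat F_N/\hat F_D$, with $0/0=0$, where

$$\hat F_N=\frac{\sum_{i=1}^nK_iH_i}{n\mathbb EK_1},\qquad \hat F_D=\frac{\sum_{i=1}^nK_i}{n\mathbb EK_1},\qquad K_i=K\Big(\frac{R_i}{h_K}\Big),\qquad H_i=H\Big(\frac{y-Y_i}{h_H}\Big).$$

For $0\le t\le1$, define the relative masses of the inner and outer shells of width $e^{-nt^2}$:

$$\omega_n^-(t)=\frac{\phi-\phi_x(h_K-e^{-nt^2})}{\phi},\qquad \omega_n^+(t)=\min\Big\{1,\frac{\phi_x(h_K+e^{-nt^2})-\phi}{\phi}\Big\}.$$

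Both are nonincreasing, with values in $[0,1]$. Denote their minimum by $\underline\omega_n$ and their maximum by $\overline\omega_n$. For $0\le\gamma\le1$, with $0^0=1$, put

$$B_n(\gamma)=\int_0^1\underline\omega_n(t)^\gamma\,\overline\omega_n(t)^{1-\gamma}dt,\qquad B_n=B_n(1/2)=\int_0^1\sqrt{\omega_n^-(t)\,\omega_n^+(t)}\,dt.$$

The parametrization has a simple meaning. Exponential covariance decay allows a displacement of size $e^{-k}$ across the edge to be remembered for about $k$ steps. An average of $n$ variables with memory $k$ can fluctuate by $t=\sqrt{k/n}$.

## 3. Assumptions

**Definition 3.1.** A sequence $(U_i)$ in $\mathbb R^d$ is quasi-associated if, for all finite disjoint sets $I,J$ and all bounded Lipschitz functions $f,g$,

$$|Cov(f(U_i,i\in I),g(U_j,j\in J))|\le Lip(f)Lip(g)\sum_{i\in I}\sum_{j\in J}\sum_{k,l}|Cov(U_i^k,U_j^l)|.$$

The Lipschitz constants refer to the $\ell^1$ norm. The sequence $(Z_i)$ is quasi-associated if the vectors $(\langle X_i,e_1\rangle,\dots,\langle X_i,e_d\rangle,Y_i)$ are so for every $d$. It is positively associated if any two bounded nondecreasing functions of finitely many of these coordinates have nonnegative covariance.

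Let $\lambda_{ij}$ be the sum of the absolute covariances between all coordinates of $Z_i$ and all coordinates of $Z_j$. The letters $c,C$ denote positive constants independent of $n$, and $\|\cdot\|_2$ is the $L^2(\mathbb P)$ norm. We write $U_n=O_{a.co}(u_n)$ if $\sum_n\mathbb P(|U_n|>Cu_n)<\infty$ for some $C$.

**(H1)** $\phi_x(h_K+n^{-a})=O(\phi)$ for some $a>0$.

**(H2)** For some $b_1>0$ and $0<b_2\le1$, all $x'$ near $x$ and all $y'\in\mathbb R$,
$$|F^{x'}(y')-F^x(y)|\le C(\|x'-x\|^{b_1}+|y'-y|^{b_2}).$$

**(H3)** $H$ is a Lipschitz distribution function with $\int|t|^{b_2}dH(t)<\infty$.

**(H4)** $K$ vanishes outside $[0,1]$. On $[0,1]$ it is Lipschitz and, after normalization, $c\le K\le1$.

**(H5)** $(Z_i)$ is quasi-associated, and $\lambda_{ij}\le Ce^{-\alpha|i-j|}$ for some $\alpha>0$ and all $i\ne j$.

**(H6)** $\mathbb P(R_i\le r,R_j\le r)\le C\phi_x(r)^2$ for all $i\ne j$ and $r>0$.

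**(H7)** $h_K,h_H\to0$, and for some $a,\kappa>0$ and all large $n$,
$$\min(h_K,h_H)\ge n^{-a},\qquad n^{-1}\log n\le\phi\le n^{-\kappa}.$$

We may use the same $a$ in (H1) and (H7). Assumptions (H2)-(H6) are those of Hamri et al. (2022), except that (H2) is required for all $y'$ and (H6) for all radii. Assumption (H7) adds polynomial bounds, but relaxes their requirement $nh_H\phi/\log^5n\to\infty$. Assumption (H1) replaces their condition that $\phi_x(sr)/\phi_x(r)$ converges. It concerns only the order of magnitude of $\phi_x$. Under (H7) it holds, for example, if $\phi_x(r)\asymp r^d$ or $\phi_x(r)\asymp\exp(-r^{-d})$ near zero.

## 4. Main results

**Theorem 4.1.** Under (H1)-(H7), for every $0\le\gamma<1/2$,

$$\|\hat F^x(y)-F^x(y)\|_2=O\Big(h_K^{b_1}+h_H^{b_2}+\frac1{\sqrt{n\phi}}+B_n(\gamma)\Big).$$

Moreover,

$$\hat F^x(y)-F^x(y)=O(h_K^{b_1}+h_H^{b_2})+O_{a.co}\Big(\sqrt{\frac{\log n}{n\phi}}+B_n(0)\sqrt{\log n}\Big).$$

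**Proof of Theorem 4.1.** When $\hat F_D\ge1/2$, use the decomposition

$$\hat F^x(y)-F^x(y)=\frac{(\hat F_N-\mathbb E\hat F_N)+(\mathbb E\hat F_N-F^x(y))+F^x(y)(1-\hat F_D)}{\hat F_D}.$$

Otherwise the error is at most $1\le2|\hat F_D-1|$. In both cases

$$|\hat F^x(y)-F^x(y)|\le2|\hat F_N-\mathbb E\hat F_N|+2|\hat F_D-1|+2|\mathbb E\hat F_N-F^x(y)|.$$

The theorem therefore follows from the next two lemmas. ∎

**Lemma 4.1.** Assume (H1) and (H3)-(H7). Let $\Delta_n$ be $\hat F_N-\mathbb E\hat F_N$ or $\hat F_D-1$. For $0\le\gamma<1/2$,

$$\|\Delta_n\|_2=O\big((n\phi)^{-1/2}+B_n(\gamma)\big),\qquad \Delta_n=O_{a.co}\big(\sqrt{\log n}\,[(n\phi)^{-1/2}+B_n(0)]\big).$$

**Lemma 4.2.** Under (H2)-(H4) and (H7), $\mathbb E\hat F_N-F^x(y)=O(h_K^{b_1}+h_H^{b_2})$.

The second theorem shows that an additional term is unavoidable.

**Theorem 4.2.** Let $\phi_x$ be any distribution function on $[0,\infty)$ with finite second moment. Assume (H3), (H4) and (H7), and let $\mathcal M\subset\mathbb N$ be infinite. There is a stationary, positively associated sequence $(Z_i)$ with small ball function $\phi_x$ which satisfies (H2), (H5) and (H6), and for which

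$$\|\hat F^x(y)-F^x(y)\|_2\ge c\Big(\frac1{\sqrt{n\phi}}+B_n(1)+\frac{B_n}{\log(2/B_n)}\Big)$$

for infinitely many $n\in\mathcal M$. The last term is read as zero if $B_n=0$.

**Proof of Theorem 4.2.** Put $k_0=\lceil1/\phi\rceil$. For $k_0\le k\le n$ let $w_k^\pm=\omega_n^\pm(\sqrt{k/n})$ and $w_k=\min(w_k^-,w_k^+)$, and set $w_{n+1}=0$. Define

$$\Lambda_1=\sum_{k=k_0}^n(w_k-w_{k+1})\sqrt{k/n},\qquad \Lambda_2=\max_{k_0\le k\le n}\sqrt{w_k^-w_k^+\,k/n}.$$

Summation by parts and concavity of the square root give

$$\Lambda_1\ge\sum_{k=k_0}^{n-1}w_k\big(\sqrt{(k+1)/n}-\sqrt{k/n}\big)\ge B_n(1)-\sqrt{k_0/n}.$$

Next let $\sigma=2\Lambda_2+\sqrt{k_0/n}$. Then $\sqrt{\omega_n^-(t)\omega_n^+(t)}\le\min(1,\sigma/t)$, as one sees by taking $k=\lfloor nt^2\rfloor$ when $nt^2\ge k_0$. Splitting the integral at $t=B_n/2$ gives $B_n\le B_n/2+\sigma\log(2/B_n)$. Since $k_0/n\le2/(n\phi)$, the theorem follows from the next lemma. ∎

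**Lemma 4.3.** In the setting of Theorem 4.2, there is a stationary, positively associated sequence with small ball function $\phi_x$, satisfying (H2), (H5) and (H6), such that for infinitely many $n\in\mathcal M$,
$$\|\hat F^x(y)-F^x(y)\|_2\ge c\max\{(n\phi)^{-1/2},\Lambda_1,\Lambda_2\}.$$

**Corollary 4.1.** Fix $\phi_x$ with finite second moment, together with kernels and bandwidths satisfying (H1), (H3), (H4) and (H7). Let $\mathcal P$ be the class of sequences with small ball function $\phi_x$ which satisfy (H2), (H5) and (H6).

1. $\hat F^x(y)\to F^x(y)$ in probability for every sequence in $\mathcal P$ if and only if $B_n\to0$.
2. Apart from the bias term $h_K^{b_1}+h_H^{b_2}$, the $L^2$ rate $(n\phi)^{-1/2}+B_n^{1-\varepsilon}$ holds throughout $\mathcal P$ for each $0<\varepsilon<1$. For some sequence in $\mathcal P$, the $L^2$ error is not $o\big((n\phi)^{-1/2}+B_n/\log(2/B_n)\big)$.
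3. If $\overline\omega_n\le C\underline\omega_n$ on $[(n\phi)^{-1/2},1]$, both statements in part 2 hold with the single rate $(n\phi)^{-1/2}+B_n$.

**Corollary 4.2.** Let $K=\mathbb 1_{[0,1]}$ and let $H$ be the standard normal distribution function $\Phi$. Each of the following occurs for some bandwidths and some positively associated sequence that satisfy all the hypotheses of Hamri et al. (2022), with $\phi_x$ absolutely continuous.

1. $\hat F^x(y)$ does not converge to $F^x(y)$ in probability.
2. $\phi_x(r)\sim r$ as $r\to0$, and yet $\limsup_n\epsilon_n^{-1}\|\hat F^x(y)-F^x(y)\|_2=\infty$, where $\epsilon_n\to0$ is any prescribed positive sequence.

Thus Theorem 4.1 of that paper needs an additional hypothesis.

**Remark 4.1.** Hölder continuity of $\phi_x$ is enough, under (H2)-(H7), to recover the rate stated there. Indeed, for large $a$ the shells of width $n^{-a}$ then have mass at most $1/n$. So (H1) holds, and $B_n(0)\le\sqrt{a\log n/n}+1/(n\phi)=O((n\phi)^{-1/2})$.

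A logarithmic modulus can also suffice. Suppose $\omega_n^\pm(t)\asymp(n\phi t^2)^{-\theta}$ for $t\ge(n\phi)^{-1/2}$, so that shells of width $\delta$ have relative mass of order $(\phi|\log\delta|)^{-\theta}$. The rate in part 3 of Corollary 4.1 is then

$$(n\phi)^{-1/2}\ \text{ if }\theta>\tfrac12,\qquad (n\phi)^{-1/2}\log(n\phi)\ \text{ if }\theta=\tfrac12,\qquad (n\phi)^{-\theta}\ \text{ if }0\le\theta<\tfrac12.$$

## 5. Proof of technical lemmas

Throughout, $n$ is large, $h=h_K$, and $S_p(u)=\sum_{i=1}^p(u(Z_i)-\mathbb Eu(Z_i))$. We begin with three auxiliary lemmas, the first of which collects known facts.

**Lemma 5.1.** (a) (Douge, 2010.) Let $(Z_i)$ be quasi-associated, and let $f,g$ be bounded and Lipschitz for the distance $\sum_i(\|x_i-x_i'\|+|y_i-y_i'|)$. For finite disjoint $I,J$,
$$|Cov(f(Z_i,i\in I),g(Z_j,j\in J))|\le Lip(f)Lip(g)\sum_{i\in I}\sum_{j\in J}\lambda_{ij}.$$

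(b) (Esary, Proschan, and Walkup, 1967.) Nondecreasing functions of independent real variables are positively associated. By martingale convergence, countably many variables are allowed.

(c) (Bulinski and Shabanovich, 1998.) Square integrable, positively associated variables are quasi-associated.

Say that $u:\mathcal H\times\mathbb R\to[-1,1]$ *has range* $\ell$ if $Lip(u)\le e^{\alpha\ell/4}$.

**Lemma 5.2.** Assume (H5). Let $\ell\ge(32/\alpha)\log n$ and $m\ge1$ be integers with $m\ell\le n^2$. Let $u$ have range $\ell$, with $|u|\le\mathbb 1_\Sigma$ for a Borel set $\Sigma$, and put $W=\sum_{i\le\ell}\mathbb 1_\Sigma(Z_i)$. Suppose that $N\ge1$, $L,v>0$ and $0\le\epsilon\le n^{-2}$ satisfy

$$\mathbb P(W>L)\le\epsilon,\qquad \mathbb E\big[(W/N)^2e^{W/N}\mathbb 1_{\{W\le L\}}\big]\le v.$$

If $n$ exceeds a constant depending only on (H5), then for $p\le m\ell$ and $t\ge1$,

$$\mathbb P\big(|S_p(u)|>12N(\sqrt{mvt}+t)\big)\le\tfrac12e^{-t}+m\epsilon+n^{-13}.$$

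**Proof.** Cut $\{1,\dots,p\}$ into consecutive blocks of length $\ell$, the last possibly shorter. Let $U_b$ be the sum of $u(Z_i)$ over block $b$. Let $U$ be the sum of the $U_b$ over odd $b$, and let $U^*$ be the sum of independent copies of these variables.

Remove one block at a time and apply Lemma 5.1(a) to real and imaginary parts. This gives

$$|\mathbb Ee^{\mathrm i\theta U}-\mathbb Ee^{\mathrm i\theta U^*}|\le4\theta^2Lip(u)^2\sum_{i\le p}\sum_{j>i+\ell}\lambda_{ij}\le C\theta^2n^{-14}.$$

Fix a smooth probability density $\rho$ supported in $[-1/2,1/2]$. For any bounded interval $I$, the function $g=\mathbb 1_I*\rho$ satisfies $|\hat g(\theta)|\le2|\hat\rho(\theta)|/|\theta|$. Fourier inversion gives $|\mathbb Eg(U)-\mathbb Eg(U^*)|\le Cn^{-14}$. Hence, for $w>0$,

$$\mathbb P(|U-\mathbb EU|>w+2)\le\mathbb P(|U^*-\mathbb EU^*|>w+1)+Cn^{-14}.$$

In $U^*$, replace a block sum by zero if its block has more than $L$ visits to $\Sigma$. This has probability at most $\epsilon$ for each block, and it changes the total mean by at most $m\ell\epsilon\le1$. Since $e^s\le1+s+s^2e^{|s|}/2$, each truncated sum $U_b'$ satisfies

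$$\log\mathbb Ee^{\theta(U_b'-\mathbb EU_b')}\le\theta^2N^2v/2\qquad(|\theta|\le1/N).$$

Take $w=4N(\sqrt{mvt}+t)$ and $|\theta|=N^{-1}\min(1,\sqrt{t/(mv)})$. Markov's inequality gives $\mathbb P(|\sum_b(U_b'-\mathbb EU_b')|>w)\le2e^{-7t/2}$.

The even blocks are treated in the same way. To finish, note that $4e^{-7t/2}\le e^{-t}/2$ and $2(w+2)\le12N(\sqrt{mvt}+t)$. ∎

We now fix the scales. Given $0\le\gamma<1/2$, choose an integer $M$ with $M^{1/2-\gamma}\ge200$. Constants may depend on $\gamma$ and $M$, but not on the index $j$. Put

$$\beta=\min(1,\alpha/8),\qquad \ell_j=M^j\lceil1/\phi\rceil,\qquad \delta_j=e^{-\beta\ell_j},\qquad J=\max\{j:\ell_j\le n\}.$$

By (H7), $\ell_0\ge n^\kappa$. Thus, for large $n$, we have $4\delta_0\le n^{-a}$ and $2\delta_{j+1}\le\delta_j$. Also, any $u$ with $|u|\le1$ and $Lip(u)\le C/\delta_j$ has range $\ell_j$. Define

$$\Sigma_0=\{R\le h+2\delta_0\},\qquad \Sigma_j=\{|R-h|<\delta_{j-1}\}\ \ (j\ge1),\qquad W_j=\sum_{i\le\ell_j}\mathbb 1_{\Sigma_j}(Z_i).$$

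The function $s_j=\min\{1,(2-|R-h|/\delta_j)_+\}$ has range $\ell_j$, and

$$\mathbb 1_{\Sigma_{j+1}}\le s_j\le\mathbb 1_{\Sigma_j}.\tag{1}$$

Finally, let $\tau_j=12\log n-j\log(4M)$. For $j\le J+1$ we have $M^j\le n$, so $\tau_j\ge10\log n$.

**Lemma 5.3.** Assume (H1) and (H5)-(H7). There is a constant $N_0\ge\max(1,M^2\mathbb EW_0)$ such that, with $N_j=100N_{j-1}+M^2\mathbb EW_j$,

$$\mathbb P(W_j>tN_j)\le e^{-t}\qquad(1\le t\le\tau_j,\ 0\le j\le J+1).\tag{2}$$

Moreover, if $j\le J$, $u$ has range $\ell_j$, $|u|\le\mathbb 1_{\Sigma_j}$, $p\le m\ell_j\le n^2$ and $t\ge1$, then

$$\mathbb P\big(|S_p(u)|>48N_j(\sqrt{mt/M}+t)\big)\le\tfrac12e^{-t}+me^{-\tau_j}+n^{-13}.\tag{3}$$

The essential point is that the factor $100$ does not depend on $M$.

**Proof.** *Initial step.* Since $4\delta_0\le n^{-a}$, there is a function $s$ with $Lip(s)\le2n^a$ and $\mathbb 1_{\Sigma_0}\le s\le\mathbb 1_\Sigma$, where $\Sigma=\{R\le h+n^{-a}\}$. It has range $\ell=\lceil A\log n\rceil$ for a large constant $A\ge32/\alpha$.

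By (H1) and (H6), the count $W$ of Lemma 5.2 satisfies $\mathbb P(W\ge1)\le C\ell\phi$ and $\mathbb P(W\ge2)\le C\ell^2\phi^2$. Choose a constant $N\ge1$ with $e^{\ell/N}\le n^{\kappa/2}$. Then

$$\mathbb E[(W/N)^2e^{W/N}]\le C\ell\phi+C\ell^4n^{\kappa/2}\phi^2\le C\ell\phi.$$

Apply Lemma 5.2 with $L=\ell$, $\epsilon=0$, $v=C\ell\phi$ and $m=\lceil\ell_0/\ell\rceil$. Both $mv$ and $\ell_0\mathbb Es(Z_1)$ are bounded. Hence $\mathbb EW_0\le C$, and

$$\mathbb P(W_0>Ct)\le\tfrac12e^{-t}+n^{-13}\le e^{-t}\qquad(1\le t\le\tau_0).$$

*From (2) to (3).* Let $V=(W_j/N_j)\mathbb 1_{\{W_j\le\tau_jN_j\}}$. By (2), $\mathbb P(V>t)\le e^{-t}$ for all $t\ge1$. Therefore

$$\mathbb E[V^3e^{V/2}]\le e^{1/2}+\int_0^\infty t^3e^{-t/2}dt<100.$$

Also $\mathbb EV\le M^{-2}$. The Cauchy-Schwarz inequality gives $\mathbb E[(V/4)^2e^{V/4}]\le1/M$. Now (3) is Lemma 5.2 with $N=4N_j$, $L=\tau_jN_j$, $v=1/M$ and $\epsilon=e^{-\tau_j}$.

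*From (3) at level $j$ to (2) at level $j+1$.* By (1),
$$W_{j+1}\le M\mathbb EW_j+S_{M\ell_j}(s_j).$$
Apply (3) with $m=M$. For $1\le t\le\tau_{j+1}$ we have $Me^{-\tau_j}\le e^{-t}/4$ and $n^{-13}\le e^{-t}/4$. So, outside an event of probability at most $e^{-t}$,
$$W_{j+1}\le N_j+96N_jt\le N_{j+1}t.\qquad∎$$

**Proof of Lemma 4.1.** Let $f=\mathbb 1_{\{R\le h\}}$. Extend $K$ beyond $1$ by the constant $K(1)$. Then $\Delta_n=S_n(\psi f)/(n\mathbb EK_1)$ for a function $\psi$ with $|\psi|\le1$ and $Lip(\psi)\le Cn^a$. Also $\mathbb EK_1\ge c\phi$.

*Step 1: a deterministic sum.* Put $t_j=\sqrt{\beta\ell_j/n}$, so that $\delta_j=e^{-nt_j^2}$. Let $q_0=Q_0=1$, and for $1\le j\le J+1$ let $q_j=\underline\omega_n(t_{j-1})$ and $Q_j=\overline\omega_n(t_{j-1})$.

By (H1), $\mathbb P(Z_1\in\Sigma_j)\le C\phi Q_j$. Hence $N_j\le C\sum_{i\le j}100^{j-i}M^iQ_i$. Since $q_j\le q_i$ for $i\le j$,

$$\Gamma_\gamma:=\sum_{j=0}^{J+1}M^{-j/2}(M^jq_j)^\gamma N_j^{1-\gamma}\le C\sum_{0\le i\le j\le J+1}(100M^{\gamma-1/2})^{j-i}M^{i/2}q_i^\gamma Q_i^{1-\gamma}.$$

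The ratio of the geometric factor is at most $1/2$. For $i\ge1$ we have $M^{i/2}\le C\sqrt{n\phi}\,t_{i-1}$, and by monotonicity

$$t_{i-1}q_i^\gamma Q_i^{1-\gamma}\le2\int_{t_{i-1}/2}^{t_{i-1}}\underline\omega_n^\gamma\,\overline\omega_n^{1-\gamma}dt.$$

These intervals are disjoint subsets of $[0,1]$. Consequently

$$\Gamma_\gamma\le C\big(1+\sqrt{n\phi}\,B_n(\gamma)\big).\tag{4}$$

*Step 2: approximation on the lighter side.* For $0\le j\le J$ put

$$f_j=\begin{cases}\min\{1,(h-R)_+/\delta_j\}&\text{if }\omega_n^-(t_j)\le\omega_n^+(t_j),\\ \min\{1,(h+\delta_j-R)_+/\delta_j\}&\text{otherwise.}\end{cases}$$

In the second case $\omega_n^+(t_j)<1$, so the truncation in its definition is inactive. In both cases $|f-f_j|\le\mathbb 1_{\Sigma_{j+1}}$ and $\mathbb E|f-f_j|(Z_1)\le\phi q_{j+1}$.

Set $f_{-1}=0$, $f_{J+1}=f$ and $u_j=\psi(f_j-f_{j-1})$. Then

$$\psi f=\sum_{j=0}^{J+1}u_j,\qquad |u_j|\le\mathbb 1_{\Sigma_j},\qquad \mathbb E|u_j(Z_1)|\le C\phi q_j,$$

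and $u_j$ has range $\ell_j$ for $j\le J$.

*Step 3: the $L^2$ bound.* Let $\tilde W_j=\sum_{i\le\ell_j}|u_j(Z_i)|$. Then $\mathbb E\tilde W_j\le CM^jq_j$ and $\tilde W_j^2\le\tilde W_j^{2\gamma}W_j^{2-2\gamma}$. The variable $V$ in the proof of Lemma 5.3 has bounded moments of every order, and $2\gamma<1$. Hölder's inequality on $\{W_j\le\tau_jN_j\}$, and (2) on its complement, give

$$\mathbb E\tilde W_j^2\le C(M^jq_j)^{2\gamma}N_j^{2-2\gamma}+\ell_j^2n^{-10}.$$

Cut $\{1,\dots,n\}$ into $\lceil n/\ell_j\rceil\le Cn\phi M^{-j}$ blocks of length $\ell_j$, the last possibly shorter. The covariance of equal or adjacent block sums of $u_j$ is at most $\mathbb E\tilde W_j^2$. For $j\le J$, Lemma 5.1(a) bounds the total of the other covariances by $Cne^{-\alpha\ell_j/2}$. For $j=J+1$ there is only one block. Thus

$$\|S_n(u_j)\|_2\le C\sqrt{n\phi}\,M^{-j/2}(M^jq_j)^\gamma N_j^{1-\gamma}+Cn^{-2}.$$

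Summing over $j$ and using (4) proves the first assertion.

*Step 4: the almost complete bound.* Take $\gamma=0$. Let $J'$ be the largest $j$ with $M^j\le n\phi/\log n$, so that $0\le J'\le J$. Apply (3) with $t=3\log n$ and $m=\lceil n/\ell_j\rceil$ to $u_j$ for $j\le J'$, and to $s_j$ for $j=J'$. Outside an event of probability at most $(J'+2)n^{-3}$, each of these functions $u$ satisfies

$$|S_n(u)|\le C\sqrt{n\phi\log n}\,M^{-j/2}N_j.$$

The remainder $g=\psi(f-f_{J'})$ satisfies $|g|\le s_{J'}$, so $|S_n(g)|\le|S_n(s_{J'})|+2n\mathbb Es_{J'}(Z_1)$. By the maximality of $J'$,

$$n\mathbb Es_{J'}(Z_1)\le n\phi M^{-J'}N_{J'}\le C\sqrt{n\phi\log n}\,M^{-J'/2}N_{J'}.$$

Hence $|S_n(\psi f)|\le C\sqrt{n\phi\log n}\,\Gamma_0$ outside events with summable probabilities. Inequality (4) completes the proof. ∎

**Proof of Lemma 4.2.** By Fubini's theorem, $\mathbb E(H_1\mid X_1)=\int F^{X_1}(y-h_Ht)\,dH(t)$. On $\{R_1\le h\}$, (H2) and (H3) show that this differs from $F^x(y)$ by at most $C(h_K^{b_1}+h_H^{b_2})$. Multiply by $K_1/\mathbb EK_1$ and take expectations. ∎

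**Proof of Lemma 4.3.** Let $\nu$ be the law with distribution function $\phi_x$. By (H7), there is $r_0>0$ with $\phi_x(r_0)\le1/2$. Also by (H7), there is an infinite set $\mathcal M'\subset\mathcal M$ of large integers such that the intervals $I_n=[h_{K,n}/2,2h_{K,n}]$, $n\in\mathcal M'$, are disjoint subsets of $(0,r_0)$, and $e^{-k_0}\le h_{K,n}/2$.

*Step 1: cells.* A *cell* of stage $n\in\mathcal M'$ consists of:

- an integer $k\in[k_0,n]$;
- measures $\mu^-$ on $(h-e^{-k},h]$ and $\mu^+$ on $(h,h+e^{-k}]$, with positive masses $p^-$ and $p^+$;
- a nondecreasing function $\xi:\mathbb R^k\to\{0,1\}$ with mean $p^+/(p^-+p^+)$ under the standard Gaussian law.

We choose the cells of stage $n$ in one of two ways.

(A) If $\Lambda_1\ge\Lambda_2$, take one cell for each $k$ with $w_k>w_{k+1}$. Let $\mu^-$ and $\mu^+$ be the images, under the quantile function of $\nu$, of Lebesgue measure on

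$$(\phi(1-w_k),\phi(1-w_{k+1})]\quad\text{and}\quad(\phi(1+w_{k+1}),\phi(1+w_k)].$$

They are carried by the required shells, and $p^\pm=\phi(w_k-w_{k+1})$. Let $\xi$ indicate that the sum of its arguments is positive.

(B) If $\Lambda_1<\Lambda_2$, take a single cell, with $k$ attaining $\Lambda_2$. Let $\mu^-$ be the restriction of $\nu$ to the inner shell, so that $p^-=\phi w_k^-$. Let $\mu^+$ be the multiple of its restriction to the outer shell that has mass $p^+=\phi w_k^+$. If $p^+\le p^-$, let $\xi$ indicate that the maximum of its arguments exceeds a threshold. Otherwise use the minimum. The threshold is chosen to give the required mean.

The sum of the measures $\mu^\pm$ over all cells of all stages is at most $\nu$.

*Step 2: the sequence.* Let $\eta=(\eta_{n,i})$ be an array of independent standard normal variables. For a cell of stage $n$ put $\xi_i=\xi(\eta_{n,i+1},\dots,\eta_{n,i+k})$. Define

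$$\nu_i=\nu+\sum_{\text{cells}}(p^-+p^+)(\xi_i-\mathbb E\xi_i)\Big(\frac{\mu^+}{p^+}-\frac{\mu^-}{p^-}\Big).\tag{5}$$

In words, the whole mass of a cell goes to the outer side if $\xi_i=1$, and to the inner side otherwise. So $\nu_i$ is a random probability measure with $\mathbb E\nu_i=\nu$, and it is stochastically nondecreasing in $\eta$.

Let $\nu^*$ be obtained from $\nu$ by reflecting its part on $(r_0,\infty)$ to $(-\infty,-r_0)$. Then $\nu_i$ stochastically dominates $\nu^*$. Indeed, the distribution function of $\nu_i$ vanishes below $0$ and is at most $1/2$ on $[0,r_0]$. That of $\nu^*$ is at least $1/2$ on $[0,r_0]$ and equals $1$ from $r_0$ on.

Take fair Bernoulli variables $T_i$, uniform variables $V_i$ on $(0,1)$ and standard normal variables $\zeta_i$, all independent of each other and of $\eta$. Let $\tilde X_i$ be the $V_i$-quantile of $\nu^*$ if $T_i=0$, and of $\nu_i$ if $T_i=1$. Set

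$$X_i=x+\tilde X_ie_1,\qquad Y_i=T_i+\zeta_i.$$

*Step 3: the assumptions.* The sequence is stationary, and $R_i=|\tilde X_i|$ has law $\nu$. All coordinates are nondecreasing functions of $(\eta,T,V,\zeta)$. By Lemma 5.1(b) and (c), the sequence is positively associated and quasi-associated.

The laws $\nu$ and $\nu^*$ agree on $[-r_0,r_0]$. So we may take $F^{x'}(y')=\frac12(\Phi(y')+\Phi(y'-1))$ for $\|x'-x\|\le r_0$, and (H2) holds.

Let $i<j$. The variable $Y_i$ is independent of $Z_j$, and $Y_j$ is independent of $Z_i$. The $Z_i$ are conditionally independent given $\eta$. Hence

$$\lambda_{ij}=\tfrac14|Cov(D_i,D_j)|,\qquad D_i=\int r\,(\nu_i-\nu)(dr).$$

By (5), a cell contributes at most $2(p^-+p^+)e^{-k}$ to $|D_i|$. In particular $|D_j|\le2$. The contribution to $D_i$ of the cells with $k\le j-i$ is independent of $D_j$, and the other cells contribute at most $2e^{-(j-i)}$ in total. Thus $\lambda_{ij}\le e^{-(j-i)}$, which proves (H5).

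For (H6), note that a cell of stage $n$ contributes nothing to $\nu_i[0,r]-\phi_x(r)$ unless $r\in I_n$. It always contributes at most $(p^+/p^-)\mu^-[0,r]$. In case (A) these bounds add up to at most $\phi_x(r)$. The same holds in case (B), since $p^+\le\phi$ and $\mu^-[0,r]/p^-\le\phi_x(r)/\phi$. Therefore

$$\mathbb P(R_i\le r\mid\eta)\le2\phi_x(r),\tag{6}$$

and conditional independence gives (H6).

*Step 4: the error.* Fix a large $n\in\mathcal M'$. Write $\mathcal E_n=\|\hat F^x(y)-F^x(y)\|_2$ and $A_n=\sum_{i\le n}\mathbb 1_{\{R_i\le h\}}$. By (6), conditional independence and $n\phi\ge1$, we have $\mathbb E(A_n^3\mid\eta)\le C(n\phi)^3$. For any square integrable $G$, the Cauchy-Schwarz inequality gives

$$\Big|\mathbb E\Big[G\sum_{i\le n}K_i(H_i-F^x(y))\Big]\Big|\le\mathcal E_n\|GA_n\|_2.\tag{7}$$

First take $G=\sum_{i\le n}\mathbb 1_{\{R_i\le h\}}\zeta_i$. The cross terms vanish, and $\mathbb E(\zeta_iH_i\mid T_i)\to-\Phi'(y-T_i)<0$. So the left side of (7) is at least $cn\phi$. Since $\|GA_n\|_2^2=\mathbb EA_n^3$, we obtain $\mathcal E_n\ge c(n\phi)^{-1/2}$.

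Next let $G$ be a function of the row $(\eta_{n,i})_i$, with mean $0$ and variance $1$. Suppose that $\sum_{i\le n}\mathbb E[G\xi_i]\ge0$ for every cell of stage $n$. We have $\|GA_n\|_2\le Cn\phi$. Also

$$\mathbb E[K_i(H_i-F^x(y))\mid\eta]=\text{const}+\frac{\theta_n}2\int K(r/h)\,\nu_i(dr),$$

where

$$\theta_n=\mathbb E(H_i\mid T_i=1)-F^x(y)\to\tfrac12(\Phi(y-1)-\Phi(y))<0.$$

The cells of other stages are independent of $G$. For a cell of stage $n$, $\int K(r/h)\mu^+(dr)=0$ and $\int K(r/h)\mu^-(dr)\ge cp^-$. This is where the jump of $K$ is used. From (5) and (7),

$$\mathcal E_n\ge\frac c{n\phi}\sum_{\text{cells of stage }n}(p^-+p^+)\sum_{i\le n}\mathbb E[G\xi_i].\tag{8}$$

In case (A), take $G=(2n)^{-1/2}\sum_{i\le2n}\eta_{n,i}$. Then $\mathbb E[G\xi_i]=\sqrt{k/(4\pi n)}$, and (8) gives $\mathcal E_n\ge c\Lambda_1$.

In case (B), let $G$ be the standardized version of $\sum_{i\le n}\xi_i$, and put $q=\min(p^-,p^+)/(p^-+p^+)\le1/2$. The variable $\xi_i$ takes its value of probability $1-q$ exactly when all its $k$ arguments lie in a fixed half-line. Hence

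$$Cov(\xi_i,\xi_j)=(1-q)^{1+\min(1,|i-j|/k)}-(1-q)^2.$$

This is nonnegative, and it is at least $q/6$ for $|i-j|\le k/2$. Thus $\sum_{i\le n}\mathbb E[G\xi_i]\ge c\sqrt{qnk}$. Since $(p^-+p^+)^2q\ge p^-p^+$, (8) gives $\mathcal E_n\ge c\Lambda_2$. In each case we have obtained the larger of $\Lambda_1$ and $\Lambda_2$. ∎

**Proof of Corollary 4.1.** For $0<\gamma<1/2$, the bound $\overline\omega_n\le1$ and Jensen's inequality give

$$B_n(\gamma)\le\int_0^1(\omega_n^-\omega_n^+)^\gamma dt\le B_n^{2\gamma}.$$

Theorems 4.1 and 4.2 now give part 2. The error is bounded by $1$, so convergence in probability is equivalent to convergence in $L^2$. This gives sufficiency in part 1. For necessity, apply Theorem 4.2 to an infinite set on which $B_n$ is bounded away from zero. In part 3 we have $B_n(1)\le B_n\le B_n(0)\le(n\phi)^{-1/2}+CB_n(1)$, so the two theorems match. ∎

**Proof of Corollary 4.2.** Start from a distribution function $\phi^0$ on $[0,1]$ and bandwidths chosen as follows.

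- For part 1, take $\phi^0(r)=\exp(1-r^{-1/10})$. Define $h_K$ by $n\phi^0(h_K)=\log^{18}n$, and put $h_H=h_K\sim\log^{-10}n$.
- For part 2, take $\phi^0(r)=r$, $h_K=n^{-1/2}$ and $h_H=n^{-1/3}$.

Put $d_n=1/2$ in part 1 and $d_n=\min(1/2,\sqrt{\epsilon_n})$ in part 2. Choose an infinite set $\mathcal M$ so sparse that the intervals

$$\{r:|\phi^0(r)/\phi^0(h_{K,n})-1|\le d_n\},\qquad n\in\mathcal M,$$

are disjoint subsets of $(0,1)$. The point $h_{K,n}$ divides its interval into two pieces, each of mass $d_n\phi^0(h_{K,n})$. Spread the mass of each piece uniformly over its part within distance $e^{-n}$ of $h_{K,n}$. Call the resulting distribution function $\phi_x$.

Then $\phi_x$ is absolutely continuous and $1/3\le\phi_x/\phi^0\le3$. In part 2, $\phi_x(r)\sim r$. For $n\in\mathcal M$ we have $\omega_n^\pm\ge d_n$ on $[0,1]$, so $B_n(1)\ge d_n$. Since (H7) holds, Theorem 4.2 provides a sequence whose $L^2$ error is at least $cd_n$ infinitely often. This proves both claims about the error.

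It remains to check the hypotheses of Hamri et al. (2022). Their (H2)-(H6) hold with $b_1=b_2=1$, by the choice of kernels and Step 3 in the proof of Lemma 4.3. Their (H1) requires $\phi_x(sr)/\phi_x(r)$ to converge as $r\to0$ for $s\in[0,1]$. The limit is $\mathbb 1_{\{s=1\}}$ in part 1 and $s$ in part 2. Their (H7) reduces to

$$h_K,h_H\to0,\qquad (h_K+h_H)\sqrt{n\phi}\to0,\qquad \frac{\log^5n}{nh_H\phi}\to0,$$

which holds in both cases. ∎

## 6. Conclusion

Under quasi-association, the jump of the kernel can contribute to the error even when the covariances decay exponentially. Under (H1)-(H7), this contribution is governed by the shell integral $B_n$. Consistency for all admissible sequences with a given small ball function is equivalent to $B_n\to0$. When the inner and outer shells have comparable masses, the worst-case $L^2$ rate, apart from the bias, is $(n\phi_x(h_K))^{-1/2}+B_n$. For unbalanced shells the power of $B_n$ is determined, but the gap between $B_n/\log(2/B_n)$ and $B_n^{1-\varepsilon}$ is not closed. The almost complete bound is not claimed to be sharp.
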